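\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\p}{\boldsymbol}
\newcommand{\xb}{\p{x}}
\newcommand{\cb}{\p{c}}
\newcommand{\ub}{\p{u}}
\newcommand{\vb}{\p{v}}
\newcommand{\yb}{\p{y}}
\newcommand{\zb}{\p{z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gcpu}{\bar{G}_u}
\newcommand{\wt}{{\sf wt}}
\newcommand{\supp}{{\sf supp}}
\newcommand{\lin}{{\sf lin}}
\newcommand{\tr}{{\sf T}}

\title{Fractional Coloring Bounds Beyond Unit Locality for Index Codes of Fixed Message Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

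\begin{abstract}
In a locally decodable index code each receiver reads only a part of the broadcast codeword, and the locality $r$ counts the symbols read per message symbol. Natarajan, Krishnan and Lalitha showed that the optimal broadcast rate at $r=1$ is the fractional chromatic number $\chi_f$ of the interference graph. We extend their converse to every locality. Any unicast index code, linear or not, with rate $\beta$, message length $m$ and alphabet size $q$ satisfies $1+(q-1)\chi_f \leq (1+(q-1)\beta)^{(r-1)m+1}$. We then fix $q$, $r$ and $m$ and ask how small the rate can be among problems with large $\chi_f$. Over a field of size $q \geq rm-1$ the answer is $\Theta(\chi_f^{1/((r-1)m+1)})$, so the exponent in the inequality is optimal. Over every finite field the answer for linear index codes is $\Theta(\chi_f^{1/d})$, where $d$ is the largest minimum distance of a linear $[rm,m]$ error-correcting code. The same answer holds for non-linear index codes whenever Delsarte's linear programming bound rules out distance $d+1$. Finally, for one-bit messages we determine the smallest rate exactly, at every locality.
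\end{abstract}

\section{Introduction}

Index coding, introduced by Birk and Kol~\cite{BiK}, is the problem of broadcasting to receivers that already hold some of the messages. In the unicast version every message is requested by one receiver, and the side information is described by a directed graph. Receivers that know each other's messages can share a transmission, and optimizing this idea gives a code whose rate is the fractional chromatic number $\chi_f$ of the \emph{interference graph}~\cite{BKL}. Codes based on minrank~\cite{BBJK} can be much shorter, as the graphs of~\cite{LuS} show, but their decoders are allowed to use the whole codeword.

Haviv and Langberg~\cite{HaL} considered index codes in which a receiver reads only a few codeword symbols. Natarajan, Krishnan and Lalitha~\cite{NKL} formulated the trade-off between the rate and the \emph{locality} $r$, which is the number of symbols read per message symbol. Their main general theorem states that fractional coloring is optimal at $r=1$, even among non-linear codes. For $r>1$, exact trade-offs have been obtained for the directed $3$-cycle~\cite{NKL}, for vector linear codes on directed cycles, and for scalar linear codes when the minrank is one less than the number of receivers~\cite{NDKL,NKLD}. The effect of the message length is examined in~\cite{NDKL} for directed cycles. In all these problems coding saves at most one transmission per message symbol.

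Two other lines of work give converses for general problems. Karmoose et al.~\cite{KSCF} start from the decoding vectors of a given binary scalar linear code, and bound the length of a locally decodable version by counting sparse linear combinations. Langberg and Sprintson~\cite{LaS} bound the chromatic number of the interference graph in terms of the code length, with no locality constraint. For non-linear codes their bound is doubly exponential; see also~\cite[Prop.~3.16]{ChH}. These results do not tell us how far a vector or non-linear code can improve on fractional coloring when its receivers make a few more queries than the minimum. This is the question that we study.

\subsection{Contributions and Organization}

After describing the model (Section~\ref{sec:defn}), we prove that every valid unicast index code with alphabet size $q$, message length $m$, locality $r$ and rate $\beta$ satisfies
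\begin{equation} \label{eq:main}
1+(q-1)\chi_f \leq \big(1+(q-1)\beta\big)^{(r-1)m+1}.
\end{equation}
At $r=1$ this is exactly the converse of~\cite[Theorem~1]{NKL}. Our proof also tolerates decoding errors, with a loss that does not depend on the number of receivers (Section~\ref{sec:converse}).

We then use linear error-correcting codes to construct problems that have large $\chi_f$ and short locally decodable index codes (Section~\ref{sec:design}). For fixed $r$ and $m$, the construction shows that the exponent in~\eqref{eq:main} is optimal over every field of size $q \geq rm-1$. Over an arbitrary finite field, we show that the optimal exponent for linear index codes is the largest minimum distance of a linear $[rm,m]$ code. For non-linear index codes it lies between this distance and Delsarte's upper bound on it. For $q=2$ and $m=1$ we find the smallest rate exactly (Section~\ref{sec:tradeoff}). Section~\ref{sec:conclusion} discusses related problems and the cases that remain open.

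\emph{Notation:} We write $[N]=\{1,\dots,N\}$. Bold lower case letters are row vectors, and $\cb_R$ is the restriction of $\cb$ to the coordinates in $R$. The support and Hamming weight of $\ub$ are $\supp(\ub)$ and $\wt(\ub)$. The indicator of an event is $\mathbf{1}[\cdot]$. We fix a primitive complex $q^{\text{th}}$ root of unity $\zeta$, and the Fourier transform of a function $\alpha$ on $\Zb_q^n$ is $\hat{\alpha}(\zb)=\sum_{\ub}\alpha(\ub)\zeta^{\ub\cdot\zb}$.

\section{Definitions and Preliminaries} \label{sec:defn}

We use the model of~\cite{NKL}. There are $N$ messages $\xb_1,\dots,\xb_N \in \Ac^m$, where $|\Ac|=q \geq 2$. Receiver $i$ demands $\xb_i$ and knows $\xb_{K_i}=(\xb_j, j \in K_i)$, where $K_i \subseteq [N]\setminus\{i\}$. The problem is denoted by its side information graph $G$, which has an edge $(i,j)$ whenever $j \in K_i$.

An \emph{index code} consists of an encoder that maps the messages to a codeword $\cb \in \Ac^\ell$, fixed query sets $R_1,\dots,R_N \subseteq [\ell]$, and decoders that estimate $\xb_i$ as a function of $(\cb_{R_i},\xb_{K_i})$. Its \emph{rate} is $\beta=\ell/m$ and its \emph{locality} is $r=\max_i |R_i|/m$. The code is \emph{valid} if all the estimates are always correct, which forces $r \geq 1$. It is \emph{linear} if $\Ac=\Fb_q$ and the encoder is $\Fb_q$-linear. Error probabilities and expectations refer to independent, uniformly distributed messages.

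We call $Q \subseteq [N]$ a \emph{clique} if $j \in K_i$ for all distinct $i,j \in Q$. The \emph{interference graph} $\Gcpu$ is the undirected graph on $[N]$ whose independent sets are these cliques, and $\chi_f=\chi_f(\Gcpu)$ is its fractional chromatic number. We need two standard facts~\cite[Ch.~7]{GoR}. First, if every clique has size at most $k$, then $\chi_f \geq N/k$. Second, by linear programming duality, there is a probability vector $(p_1,\dots,p_N)$ such that
\begin{equation} \label{eq:dual}
\sum_{i \in Q} p_i \leq \frac{1}{\chi_f} \quad \text{for every clique } Q.
\end{equation}

A pair $(r,m)$ is \emph{admissible} if $m$ and $n=rm$ are integers with $n \geq m \geq 1$.

\begin{definition}
For a fixed alphabet, $\beta_G^*(r,m)$ is the smallest rate of a valid code for $G$ with message length $m$ and locality at most $r$. The \emph{extremal rate} is
\begin{equation*}
B_q(\lambda;r,m)=\min\left\{\beta_G^*(r,m) ~\big\vert~ \chi_f(\Gcpu) \geq \lambda \right\},
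\end{equation*}
where the minimum is over all unicast problems $G$. When only linear codes over $\Fb_q$ are allowed, we write $\beta_G^{\lin}(r,m)$ and $B_q^{\lin}(\lambda;r,m)$.
\end{definition}

In this notation, \cite[Theorem~1]{NKL} reads $\inf_m \beta_G^*(1,m)=\chi_f$. The extremal rate is the strongest lower bound on the rate that can be deduced from $\chi_f \geq \lambda$. We will express it through two parameters of error-correcting codes.

\begin{definition} \label{def:distances}
For a prime power $q$, $d_q(n,m)$ is the largest minimum distance of a linear $[n,m]$ code over $\Fb_q$. For any $q \geq 2$, an \emph{$(n,m)$-Delsarte function} is a map $\alpha:\Zb_q^n \to [0,\infty)$ with
\begin{equation*}
\alpha(\p{0})=1, \quad \hat{\alpha}(\zb) \geq 0 \text{ for all } \zb, \quad \hat{\alpha}(\p{0}) \geq q^m.
\end{equation*}
We denote by $D_q(n,m)$ the largest integer $D$ such that some $(n,m)$-Delsarte function vanishes at all $\ub$ with $0<\wt(\ub)<D$.
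\end{definition}

The constant function $1$ is a Delsarte function, and no Delsarte function is supported on $\{\p{0}\}$. Hence $1 \leq D_q(n,m) \leq n$. The conditions above are the unsymmetrized form of Delsarte's linear program~\cite{Del}. Thus $D_q(n,m)$ is the largest distance that this program permits for a code of length $n$ and size $q^m$. The following properties are classical~\cite{Del}.

\begin{lemma} \label{lem:distances}
Let $n \geq m \geq 1$.
\begin{enumerate}
\item[(i)] $D_q(n,m) \leq n-m+1$.
\item[(ii)] If $\sum_{k=0}^{h}\binom{n}{k}(q-1)^k>q^{n-m}$, then $D_q(n,m) \leq 2h$.
\item[(iii)] If $q$ is a prime power, then $d_q(n,m) \leq D_q(n,m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:distances}.
\end{proof}

\begin{example}
\emph{The value of additional queries.} The results of Section~\ref{sec:tradeoff} give the following extremal rates as $\lambda \to \infty$. Suppose that each receiver reads $m+1$ symbols, just one more than the minimum. Then the extremal rate is $\Theta(\sqrt{\lambda})$, for every fixed $m$ and every fixed finite field. Suppose next that $m=12$ and $r=2$. Then it is $\Theta(\lambda^{1/13})$ over a fixed field of size at least $23$. Over the binary alphabet it is $\Theta(\lambda^{1/8})$, where $8$ is the distance of the extended Golay code. All three statements allow non-linear index codes.
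\end{example}

\section{A Fractional Coloring Bound for Every Locality} \label{sec:converse}

At $r=1$, interfering receivers must read disjoint sets of symbols~\cite{NKL}, so the query sets themselves form a coloring. This fails once a single extra query is allowed. We will instead obtain cliques from an orthogonal decomposition of functions of the codeword. The aim of this section is to prove

\begin{theorem} \label{thm:converse}
Consider an index code, possibly non-linear, for a unicast problem $G$, with alphabet size $q$, message length $m$, locality $r \geq 1$ and rate $\beta$. Suppose that each receiver errs with probability at most $\epsilon \leq 1-1/q$, and let $\delta=1-q\epsilon/(q-1)$. Then
\begin{equation*}
1+(q-1)\,\delta^2\chi_f(\Gcpu) \leq \big(1+(q-1)\beta\big)^{(r-1)m+1}.
\end{equation*}
In particular, every valid code satisfies~\eqref{eq:main}.
\end{theorem}

\subsection{Preliminaries} \label{sec:weights}

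Equip the complex functions of $(\xb_1,\dots,\xb_N)$ with the inner product $\langle f,g\rangle=\Eb[f\bar{g}]$, and define
\begin{equation*}
P_if=\Eb[f \,|\, \xb_i,\xb_{K_i}]-\Eb[f \,|\, \xb_{K_i}].
\end{equation*}
The quantity $\|P_if\|^2$ measures how useful $f$ is to receiver $i$. The next lemma says that no function, however non-linear, is more useful than a mixture of clique transmissions.

\begin{lemma} \label{lem:clique}
Each $P_i$ is an orthogonal projection. If $(p_1,\dots,p_N)$ satisfies~\eqref{eq:dual}, then every $f$ satisfies
\begin{equation*}
\sum_{i \in [N]} p_i\|P_if\|^2 \leq \frac{\|f\|^2}{\chi_f}.
\end{equation*}
\end{lemma}
\begin{proof}
We use the Efron--Stein decomposition~\cite{EfS}. Let $E_j$ be the operator that averages over $\xb_j$. The $E_j$ are commuting orthogonal projections. Hence so is
\begin{equation*}
P_i=(I-E_i)\prod_{j \notin K_i \cup \{i\}}E_j,
\end{equation*}
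and the functions
\begin{equation*}
f_S=\prod_{j \in S}(I-E_j)\prod_{j \notin S}E_j\,f, \qquad S \subseteq [N],
\end{equation*}
are pairwise orthogonal with sum $f$. Let
\begin{equation*}
Q_S=\left\{ i \in S ~\big\vert~ S \subseteq K_i \cup \{i\} \right\}.
\end{equation*}
Then $P_if_S=f_S$ if $i \in Q_S$, and $P_if_S=0$ otherwise. For distinct $i,j \in Q_S$ we have $j \in S\setminus\{i\} \subseteq K_i$, so $Q_S$ is a clique. By~\eqref{eq:dual},
\begin{equation*}
\sum_i p_i\|P_if\|^2=\sum_S \|f_S\|^2\sum_{i \in Q_S}p_i \leq \frac{\|f\|^2}{\chi_f}. \qedhere
\end{equation*}
\end{proof}

We apply the lemma to the characters of the codeword. Identify $\Ac$ with $\Zb_q$ in any way. For $\ub \in \Zb_q^\ell$, put
\begin{equation*}
w_i(\ub)=\|P_i\,\zeta^{\ub\cdot\cb}\|^2, \qquad W_{i,k}=\sum_{\substack{\supp(\ub) \subseteq R_i \\ \wt(\ub)=k}} w_i(\ub).
\end{equation*}
Note that $w_i(\p{0})=0$. Each function $\zeta^{\ub\cdot\cb}$ has norm $1$. Summing Lemma~\ref{lem:clique} over all $\ub \in \Zb_q^\ell$ of weight $k$ therefore gives
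\begin{equation} \label{eq:level}
\sum_{i \in [N]} p_iW_{i,k} \leq \frac{1}{\chi_f}\binom{\ell}{k}(q-1)^k.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $n=rm$ and $t=n-m+1$. Since $n=\max_i|R_i| \leq \ell$, we may enlarge the query sets so that $|R_i|=n$ for all $i$. We first show that any $t$ of the queried symbols are useful to the receiver.

\begin{lemma} \label{lem:singleton}
If $T \subseteq R_i$ and $|T|=t$, then
\begin{equation*}
\sum_{\supp(\ub) \subseteq T} w_i(\ub) \geq (q-1)\delta^2.
\end{equation*}
\end{lemma}
\begin{proof}
For $\yb \in \Zb_q^T$ let $h_{\yb}=\mathbf{1}[\cb_T=\yb]$. If $\supp(\ub) \subseteq T$, then $\zeta^{\ub\cdot\cb}=\sum_{\yb}\zeta^{\ub_T\cdot\yb}h_{\yb}$. By the orthogonality of characters,
\begin{equation} \label{eq:parseval}
\sum_{\supp(\ub) \subseteq T} w_i(\ub)=q^t\sum_{\yb}\|P_ih_{\yb}\|^2.
\end{equation}

Once $\xb_{K_i}$ and $\cb_T=\yb$ are given, the output of decoder $i$ depends only on the other $n-t=m-1$ queried symbols. It therefore belongs to a set $\mathcal{L}(\yb,\xb_{K_i}) \subseteq \Ac^m$, which we may take to have exactly $q^{m-1}$ elements. Define
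\begin{equation*}
g_{\yb}=\mathbf{1}[\xb_i \in \mathcal{L}(\yb,\xb_{K_i})]-1/q.
\end{equation*}
This is a function of $(\xb_i,\xb_{K_i})$ with mean zero given $\xb_{K_i}$. Hence $P_ig_{\yb}=g_{\yb}$. Also, $\|g_{\yb}\|^2=(q-1)/q^2$. Since the decoder is correct with probability at least $1-\epsilon$,
\begin{align*}
\sum_{\yb}\langle P_ih_{\yb},g_{\yb}\rangle &= \sum_{\yb}\langle h_{\yb},g_{\yb}\rangle \\
&= \Pr[\xb_i \in \mathcal{L}(\cb_T,\xb_{K_i})]-1/q \\
&\geq 1-\epsilon-1/q = \delta(q-1)/q.
\end{align*}
As $\delta \geq 0$, the Cauchy--Schwarz inequality yields
\begin{equation*}
\frac{\delta^2(q-1)^2}{q^2} \leq \frac{q^t(q-1)}{q^2}\sum_{\yb}\|P_ih_{\yb}\|^2,
\end{equation*}
and the lemma follows from~\eqref{eq:parseval}.
\end{proof}

A uniformly random $t$-subset of $R_i$ contains a given $k$-subset with probability $\binom{t}{k}/\binom{n}{k}$. Averaging Lemma~\ref{lem:singleton} over $T$, we get
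\begin{equation*}
(q-1)\delta^2 \leq \sum_{k=1}^{t}\frac{\binom{t}{k}}{\binom{n}{k}}\,W_{i,k}.
\end{equation*}
Now average over $i$ with the weights $p_i$ and use~\eqref{eq:level}. This gives
\begin{equation} \label{eq:sharp}
\delta^2\chi_f \leq \sum_{k=1}^{t}\binom{t}{k}(q-1)^{k-1}\frac{\binom{\ell}{k}}{\binom{n}{k}}.
\end{equation}
For $0 \leq j \leq t-1$ we have $n-j \geq m$. Thus, for $k \leq t$,
\begin{equation*}
\frac{\binom{\ell}{k}}{\binom{n}{k}}=\prod_{j=0}^{k-1}\frac{\ell-j}{n-j} \leq \beta^k.
\end{equation*}
By the binomial theorem, the right side of~\eqref{eq:sharp} is at most $((1+(q-1)\beta)^t-1)/(q-1)$. This proves Theorem~\ref{thm:converse}.

\subsection{Corollary and remarks}

Theorem~\ref{thm:converse} strengthens~\cite[Theorem~1]{NKL} even at unit locality.

\begin{corollary}
If an index code for a unicast problem $G$ has locality $1$ and each receiver errs with probability at most $\epsilon \leq 1/2$, then $\beta \geq (1-2\epsilon)^2\chi_f(\Gcpu)$.
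\end{corollary}
\begin{proof}
Put $r=1$ in Theorem~\ref{thm:converse} and use $q/(q-1) \leq 2$.
\end{proof}

The factor $(1-2\epsilon)^2$ is independent of $G$, $m$ and $q$. The error probability is that of each receiver separately, so the receivers need not ever succeed simultaneously.

Inequality~\eqref{eq:main} is also a lower bound on the message length. For fixed $q$ and $r>1$, a family of valid codes with bounded rate must have $m=\Omega(\log\chi_f)$.

\section{Designing Index Codes from Error-Correcting Codes} \label{sec:design}

In this section $\Ac=\Fb_q$. We construct problems in which every receiver decodes by applying a generator matrix of a good linear code to the symbols it reads. A single problem will serve for several localities and message lengths at once.

\begin{theorem} \label{thm:design}
Fix a prime power $q$ and admissible pairs $(r_1,m_1),\dots,(r_J,m_J)$. Let $n_\nu=r_\nu m_\nu$ and $d_\nu=d_q(n_\nu,m_\nu)$. There is a constant $C$, depending only on $q$ and these pairs, with the following property. For every $\lambda \geq 2$ there is a unicast problem $G$ with at most $C\lambda\log\lambda$ receivers such that $\chi_f(\Gcpu) \geq \lambda$ and
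\begin{equation*}
\beta_G^{\lin}(r_\nu,m_\nu) \leq C\lambda^{1/d_\nu} \quad \text{for all } \nu \in [J].
\end{equation*}
\end{theorem}

\subsection{Preliminaries}

The query sets will come from the standard polynomial construction of sets with small intersections~\cite{NiW}.

\begin{lemma} \label{lem:packing}
For positive integers $d \leq n$ and $L$, there exist $\ell \leq 2n^2\lceil L^{1/d}\rceil$ and $n$-subsets $R_1,\dots,R_L$ of $[\ell]$ such that $|R_a \cap R_{a'}|<d$ for all $a \neq a'$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:packing}.
\end{proof}

We next fix the parameters. Let
\begin{equation*}
\theta=\prod_{\nu \in [J]}q^{-m_\nu^2}, \qquad z_h=\sum_{\nu \in [J]}\binom{hn_\nu}{d_\nu}.
\end{equation*}
Since $0<\theta<1$ and $z_h$ grows polynomially in $h$, there is a positive integer $\Gamma$, independent of $\lambda$, such that
\begin{equation} \label{eq:gamma}
3z_h(1-\theta)^{h/2} \leq \Gamma\theta \quad \text{for all } h \geq 1.
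\end{equation}
Set $L=\Gamma\lceil\lambda\rceil$ and $M=\lceil (2/\theta)\ln(3L) \rceil$. The receivers are the pairs $(a,b) \in [L]\times[M]$, and we call $a$ the \emph{type} of $(a,b)$. Thus $N=LM=O(\lambda\log\lambda)$.

\subsection{The problem and its codes}

For each $\nu \in [J]$, Lemma~\ref{lem:packing} gives $\ell_\nu=O(\lambda^{1/d_\nu})$ and $n_\nu$-subsets $R_1^\nu,\dots,R_L^\nu$ of $[\ell_\nu]$ whose pairwise intersections have fewer than $d_\nu$ elements. Let $\p{U}_a^\nu$ be the $m_\nu\times\ell_\nu$ matrix that has a generator matrix of an $[n_\nu,m_\nu,d_\nu]$ code in the columns $R_a^\nu$, and zeros elsewhere.

Independently for all $\nu$ and $(a,b)$, choose an $m_\nu\times\ell_\nu$ matrix $\p{V}_{a,b}^\nu$ uniformly among the solutions of
\begin{equation} \label{eq:identity}
\p{V}_{a,b}^\nu(\p{U}_a^\nu)^\tr=\p{I}.
\end{equation}
Solutions exist because $\p{U}_a^\nu$ has rank $m_\nu$. We say that $(a,b)$ is \emph{visible} to the type $a'$ if $\p{V}_{a,b}^\nu(\p{U}_{a'}^\nu)^\tr \neq \p{0}$ for at least one $\nu$. The problem $G$ is defined as follows: a receiver of type $a'$ knows exactly those messages, other than its own, whose indices are visible to $a'$.

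The code with message length $m_\nu$ broadcasts
\begin{equation*}
\cb=\sum_{(a,b)}\xb_{a,b}\p{V}_{a,b}^\nu \in \Fb_q^{\ell_\nu}.
\end{equation*}
Receiver $(a,b)$ reads the $n_\nu$ symbols in $R_a^\nu$ and computes
\begin{equation*}
\cb(\p{U}_a^\nu)^\tr=\xb_{a,b}+\sum_{(a',b') \neq (a,b)}\xb_{a',b'}\p{V}_{a',b'}^\nu(\p{U}_a^\nu)^\tr.
\end{equation*}
It knows every message whose coefficient in the last sum is non-zero, so it recovers $\xb_{a,b}$. Hence, for every choice of the matrices, $\beta_G^{\lin}(r_\nu,m_\nu) \leq \ell_\nu/m_\nu=O(\lambda^{1/d_\nu})$.

\subsection{The fractional chromatic number}

It remains to show that $G$ can be chosen without large cliques. We will describe each clique by a short sequence of its types and take a union bound over these sequences. This is in the spirit of the counting arguments of Kleitman and Winston~\cite{KlW} and of Alon and Szegedy~\cite{AlS}.

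Call a sequence of types $\sigma=(a_1,\dots,a_h)$, $h \geq 1$, \emph{free} if
\begin{equation*}
\big|R_{a_j}^\nu \cap (R_{a_1}^\nu \cup \cdots \cup R_{a_{j-1}}^\nu)\big|<d_\nu
\end{equation*}
for all $j \in [h]$ and $\nu \in [J]$. Its entries are then distinct, because $n_\nu \geq d_\nu$. Let $Z(\sigma)$ be the set of types $a$ for which $(a_1,\dots,a_h,a)$ is not free. Neither notion depends on the random matrices.

\begin{lemma} \label{lem:free}
Let $\sigma=(a_1,\dots,a_h)$ be free. Then (i)~$|Z(\sigma)| \leq z_h$; and (ii)~any given $(a,b)$ is visible to all of $a_1,\dots,a_h$ with probability at most $(1-\theta)^h/\theta$.
\end{lemma}
\begin{proof}
If $a \in Z(\sigma)$, then for some $\nu$ the set $R_a^\nu$ contains a $d_\nu$-subset of $R_{a_1}^\nu \cup \cdots \cup R_{a_h}^\nu$. This union has at most $hn_\nu$ elements, and each $d_\nu$-subset lies in $R_a^\nu$ for at most one $a$. This proves~(i).

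For~(ii), we first claim that for each $\nu$ the $hm_\nu$ rows of $\p{U}_{a_1}^\nu,\dots,\p{U}_{a_h}^\nu$ are linearly independent. Take a non-trivial linear combination, and let $j$ be the last index whose rows occur in it. These rows contribute a vector of weight at least $d_\nu$ supported on $R_{a_j}^\nu$. Since $\sigma$ is free, this vector has a non-zero entry outside $R_{a_1}^\nu \cup \cdots \cup R_{a_{j-1}}^\nu$. The earlier rows cannot cancel that entry, and the claim follows.

Suppose for the moment that the matrices $\p{V}_{a,b}^\nu$, $\nu \in [J]$, are independent and uniform, without the constraint~\eqref{eq:identity}. By the claim, the products $\p{V}_{a,b}^\nu(\p{U}_{a_j}^\nu)^\tr$, for $j \in [h]$ and $\nu \in [J]$, are independent uniform $m_\nu\times m_\nu$ matrices. Thus $(a,b)$ is visible to all of $a_1,\dots,a_h$ with probability $(1-\theta)^h$. The actual distribution is obtained by conditioning on~\eqref{eq:identity} for all $\nu$. This event has probability $\theta$, so conditioning on it multiplies any probability by at most $1/\theta$.
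\end{proof}

Call a free sequence $\sigma$ \emph{bad} if at least $\Gamma M$ elements of $Z(\sigma)\times[M]$ are visible to all the entries of $\sigma$. The matrices of different receivers are independent. By Lemma~\ref{lem:free}, the estimate $\binom{A}{k} \leq (3A/k)^k$ and~\eqref{eq:gamma}, a free sequence of length $h$ is bad with probability at most
\begin{align*}
\binom{Mz_h}{\Gamma M}\left(\frac{(1-\theta)^h}{\theta}\right)^{\Gamma M} &\leq \left(\frac{3z_h(1-\theta)^h}{\Gamma\theta}\right)^{\Gamma M} \\
&\leq (1-\theta)^{h\Gamma M/2} \\
&\leq \exp(-\theta hM/2) \leq (3L)^{-h}.
\end{align*}
There are at most $L^h$ sequences of length $h$. A bad sequence therefore exists with probability at most $\sum_{h \geq 1}3^{-h}=1/2$. Fix matrices for which there is none.

Let $Q$ be a non-empty clique of $G$, and let $\sigma=(a_1,\dots,a_h)$ be a longest free sequence of types that occur in $Q$. Consider any $(a,b) \in Q$. By the choice of $\sigma$, we have $a \in Z(\sigma)$. Moreover, $(a,b)$ is visible to every $a_j$. If $a_j=a$, this follows from~\eqref{eq:identity}. If $a_j \neq a$, then $Q$ contains a receiver of type $a_j$, and that receiver knows $\xb_{a,b}$. Since $\sigma$ is not bad, $|Q|<\Gamma M$. Consequently,
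\begin{equation*}
\chi_f(\Gcpu) \geq \frac{LM}{\Gamma M} \geq \lambda,
\end{equation*}
which completes the proof of Theorem~\ref{thm:design}.

\section{Extremal Locality-Rate Trade-Off at Fixed Message Length} \label{sec:tradeoff}

Theorems~\ref{thm:converse} and~\ref{thm:design} match when a linear $[rm,m]$ maximum distance separable (MDS) code exists. We now sharpen the converse so that it also accounts for small alphabets. Our objective is to prove

\begin{theorem} \label{thm:tradeoff}
Fix $q \geq 2$ and an admissible pair $(r,m)$, and let $n=rm$. The following hold for $\lambda \geq 2$, with implied constants depending only on $q$, $r$ and $m$.
\begin{enumerate}
\item[(i)] $B_q(\lambda;r,m)=\Omega\big(\lambda^{1/D_q(n,m)}\big)$.
\item[(ii)] If $q$ is a prime power, then
\begin{equation*}
B_q(\lambda;r,m) \leq B_q^{\lin}(\lambda;r,m)=\Theta\big(\lambda^{1/d_q(n,m)}\big).
\end{equation*}
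\item[(iii)] If $q=2$ and $m=1$, then both $B_2(\lambda;r,1)$ and $B_2^{\lin}(\lambda;r,1)$ are equal to the smallest integer $\ell$ with $\sum_{k=1}^{r}\binom{\ell}{k} \geq \lambda$.
\end{enumerate}
\end{theorem}

\subsection{Proof of achievability}

The upper bound in~(ii) is Theorem~\ref{thm:design} with $J=1$.

For~(iii) we use a directed, weight-restricted version of the graphs of Peeters~\cite{Pee}; see also~\cite{ClH}. The receivers are the pairs $(\ub,\vb) \in \Fb_2^\ell\times\Fb_2^\ell$ with $\wt(\ub) \leq r$ and $\ub\cdot\vb=1$. Their number is $N=2^{\ell-1}\sum_{k=1}^{r}\binom{\ell}{k}$. Receiver $(\ub,\vb)$ knows the message of another receiver $(\ub',\vb')$ if and only if $\ub\cdot\vb'=1$. The codeword is $\cb=\sum x_{\ub,\vb}\,\vb$. Receiver $(\ub,\vb)$ computes $\ub\cdot\cb$ from at most $r$ bits, and this equals its own message plus known messages.

Let $Q$ be a non-empty clique, and let $\mathcal{U}$ and $\mathcal{V}$ be the sets of first and second components of its elements. Then $\ub\cdot\vb=1$ for all $\ub \in \mathcal{U}$ and $\vb \in \mathcal{V}$. Let $s$ be the dimension of the span of $\mathcal{U}$. The set $\mathcal{U}$ lies in an affine hyperplane of this span, so $|\mathcal{U}| \leq 2^{s-1}$. The elements of $\mathcal{V}$ satisfy $s$ independent linear equations, so $|\mathcal{V}| \leq 2^{\ell-s}$. Hence $|Q| \leq 2^{\ell-1}$ and $\chi_f \geq \sum_{k=1}^{r}\binom{\ell}{k}$, as required.

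\subsection{Proof of converse}

For~(iii), consider a valid code with $q=2$, $m=1$ and locality $r' \leq r$. Inequality~\eqref{eq:sharp} holds with $\delta=1$ and with both $t$ and $n$ replaced by $r'$. It gives $\chi_f \leq \sum_{k=1}^{r}\binom{\ell}{k}$.

For~(i) and~(ii), consider a valid code with message length $m$, locality at most $r$ and rate $\beta$. Note that $\beta \geq 1$. We append zero symbols to the codeword if it is shorter than $n$, and enlarge every query set to size $n$. The resulting code has length $\ell=\max\{m\beta,n\} \leq n\beta$. For any positive integer $s$,
\begin{equation} \label{eq:ball}
\sum_{k=1}^{s}\binom{\ell}{k}(q-1)^k \leq \big(1+(q-1)\ell\big)^s \leq (qn\beta)^s.
\end{equation}

\subsubsection*{Linear codes}

The argument here extends the counting in~\cite{KSCF,LaS} to vector messages. Write $\cb=\sum_j\xb_j\p{V}_j$, where $\p{V}_j \in \Fb_q^{m\times\ell}$. Let $\mathcal{I}_i$ be the span of the rows of the matrices $\p{V}_j$, $j \notin K_i \cup \{i\}$, restricted to $R_i$. If $(\xb_i\p{V}_i)_{R_i} \in \mathcal{I}_i$ for some $\xb_i \neq \p{0}$, then receiver $i$ confuses a message tuple containing $\xb_i$ with the all-zero tuple. Hence $\xb_i \mapsto (\xb_i\p{V}_i)_{R_i}+\mathcal{I}_i$ is injective. A linear left inverse of this map gives a matrix $\p{U}_i \in \Fb_q^{m\times\ell}$, zero outside the columns $R_i$, with
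\begin{equation*}
\p{V}_i\p{U}_i^\tr=\p{I}, \qquad \p{V}_j\p{U}_i^\tr=\p{0} \text{ for } j \notin K_i \cup \{i\}.
\end{equation*}

The row space of $\p{U}_i$ is an $[n,m]$ code on $R_i$. It therefore contains a non-zero vector $\ub_i$ of weight at most $d=d_q(n,m)$. We have $\p{V}_i\ub_i^\tr \neq \p{0}$ for every $i$. If $j \notin K_i \cup \{i\}$, then $\p{V}_j\ub_i^\tr=\p{0} \neq \p{V}_j\ub_j^\tr$, and so $\ub_i \neq \ub_j$. Thus $i \mapsto \ub_i$ is a proper coloring of $\Gcpu$. By~\eqref{eq:ball}, $\chi_f \leq (qn\beta)^d$. This proves~(ii).

\subsubsection*{Arbitrary codes}

A non-linear decoder has no such row space. We show that the weights $w_i(\ub)$ of Section~\ref{sec:weights} can take its place. Let $D=D_q(n,m)$, and define
\begin{equation*}
\eta=\min_{\alpha}\sum_{1 \leq \wt(\ub) \leq D}\alpha(\ub),
\end{equation*}
where $\alpha$ ranges over the $(n,m)$-Delsarte functions. Fourier inversion and $\hat{\alpha} \geq 0$ give $\alpha(\ub) \leq \alpha(\p{0})=1$, so these functions form a compact set and the minimum is attained. By the definition of $D$, we have $\eta>0$. Note that $\eta$ depends only on $q$, $n$ and $m$.

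\begin{lemma} \label{lem:delsarte}
Every receiver $i$ satisfies $\sum_{k=1}^{D}W_{i,k} \geq \eta$.
\end{lemma}
\begin{proof}
Identify the vectors supported on $R_i$ with $\Zb_q^n$, and fix a value $\p{s}$ of $\xb_{K_i}$. For $\p{a} \in \Ac^m$, let $\mu_{\p{a}}$ be the distribution of $\cb_{R_i}$ given $\xb_i=\p{a}$ and $\xb_{K_i}=\p{s}$. Let $\mu=q^{-m}\sum_{\p{a}}\mu_{\p{a}}$, and put
\begin{align*}
v_{\p{s}}(\ub) &= q^{-m}\sum_{\p{a}}|\hat{\mu}_{\p{a}}(\ub)-\hat{\mu}(\ub)|^2 \\
&= q^{-m}\sum_{\p{a}}|\hat{\mu}_{\p{a}}(\ub)|^2-|\hat{\mu}(\ub)|^2.
\end{align*}
The value of $P_i\,\zeta^{\ub\cdot\cb}$ at $(\xb_i,\xb_{K_i})=(\p{a},\p{s})$ is $\hat{\mu}_{\p{a}}(\ub)-\hat{\mu}(\ub)$. Hence $w_i(\ub)$ is the average of $v_{\p{s}}(\ub)$ over $\p{s}$.

Let $\rho(\zb)=\sum_{\yb}\mu(\yb)\mu(\yb+\zb)$, and define $\rho_{\p{a}}$ from $\mu_{\p{a}}$ in the same way. The Fourier transforms of $|\hat{\mu}|^2$ and $|\hat{\mu}_{\p{a}}|^2$ are $q^n\rho$ and $q^n\rho_{\p{a}}$. By the Cauchy--Schwarz inequality,
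\begin{equation} \label{eq:rho}
\rho(\zb) \leq \rho(\p{0}) \quad \text{and} \quad q^n\rho(\p{0}) \geq 1.
\end{equation}
Since the code is valid, the distributions $\mu_{\p{a}}$ have pairwise disjoint supports, and so
\begin{equation} \label{eq:disjoint}
q^{-m}\sum_{\p{a}}\rho_{\p{a}}(\p{0})=q^m\rho(\p{0}).
\end{equation}

Now consider the non-negative function
\begin{equation*}
\alpha(\ub)=\mathbf{1}[\ub=\p{0}]+\frac{v_{\p{s}}(\ub)}{q^n\rho(\p{0})}.
\end{equation*}
It has $\alpha(\p{0})=1$ because $v_{\p{s}}(\p{0})=0$. Its Fourier transform is
\begin{equation*}
\hat{\alpha}(\zb)=\frac{\rho(\p{0})-\rho(\zb)+q^{-m}\sum_{\p{a}}\rho_{\p{a}}(\zb)}{\rho(\p{0})}.
\end{equation*}
This is non-negative by~\eqref{eq:rho}, and $\hat{\alpha}(\p{0})=q^m$ by~\eqref{eq:disjoint}. Thus $\alpha$ is an $(n,m)$-Delsarte function. The second inequality in~\eqref{eq:rho} gives $v_{\p{s}}(\ub) \geq \alpha(\ub)$ for $\ub \neq \p{0}$. Therefore $\sum_{1 \leq \wt(\ub) \leq D}v_{\p{s}}(\ub) \geq \eta$, and averaging over $\p{s}$ proves the lemma.
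\end{proof}

Average Lemma~\ref{lem:delsarte} over $i$ with the weights $p_i$. Using~\eqref{eq:level} and~\eqref{eq:ball}, we obtain
\begin{equation} \label{eq:nonlinear}
\eta\,\chi_f \leq \sum_{k=1}^{D}\binom{\ell}{k}(q-1)^k \leq (qn\beta)^D.
\end{equation}
This proves~(i), and with it Theorem~\ref{thm:tradeoff}.

\subsection{Corollaries}

Whenever the two distances of Definition~\ref{def:distances} agree, we obtain the order of the extremal rate among all index codes.

\begin{corollary} \label{cor:exact}
Fix a prime power $q$ and an admissible pair $(r,m)$, and let $n=rm$. If $d_q(n,m)=D_q(n,m)=d$, then $B_q(\lambda;r,m)=\Theta(\lambda^{1/d})$. This is the case with
\begin{enumerate}
\item[(i)] $d=(r-1)m+1$, if $q \geq n-1$, or $m=1$, or $n \leq m+1$;
\item[(ii)] $d=2$, if $n>m$ and $1+n(q-1)>q^{n-m}$;
\item[(iii)] $d=2h$, if $q=2$ and the integer $h \geq 1$ satisfies
\begin{equation*}
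(h-1)\lceil\log_2n\rceil<n-m<\log_2\sum_{k=0}^{h}\binom{n}{k};
\end{equation*}
\item[(iv)] $d=8$, if $q=2$, $m=12$ and $r=2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{thm:tradeoff}. In each listed case Lemma~\ref{lem:distances} gives $d_q(n,m) \leq D_q(n,m) \leq d$; for~(iv), note that $\binom{24}{4}>2^{12}$. Linear codes of distance at least $d$ are classical~\cite{MaS}. In~(i), use a (possibly extended) Reed--Solomon code, a repetition code, a single parity-check code or the whole space. In~(ii), use a subcode of the single parity-check code. In~(iii), use a subcode of a shortened extended BCH code of distance at least $2h$, whose redundancy is at most $(h-1)\lceil\log_2n\rceil+1$. In~(iv), use the extended Golay code.
\end{proof}

Since the problems of Theorem~\ref{thm:design} have few receivers, we can also measure the gain over unit locality in terms of $N$.

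\begin{corollary}
Fix a prime power $q$ and an admissible pair $(r,m)$ with $d_q(rm,m)=D_q(rm,m)=d$. Among unicast problems with at most $N$ receivers, the largest value of $\chi_f(\Gcpu)/\beta_G^*(r,m)$ is $O(N^{1-1/d})$ and $\Omega((N/\log N)^{1-1/d})$.
\end{corollary}
\begin{proof}
By~\eqref{eq:nonlinear} the ratio is $O(\chi_f^{1-1/d})$, and $\chi_f \leq N$. For the lower bound, apply Theorem~\ref{thm:design} with $\lambda$ equal to a small constant times $N/\log N$.
\end{proof}

\section{Conclusion and Discussion} \label{sec:conclusion}

\subsection*{Relation to other problems}

Our converse says that a code can be far shorter than fractional coloring only if small sets of queried symbols reveal almost nothing about the demanded message. The decoders must then behave like \emph{resilient functions}. The connection between linear resilient functions and minimum distance goes back to~\cite{CGH}, and Delsarte's method was applied to resilient functions in~\cite{BGS}. Lemma~\ref{lem:delsarte} is a bound of the same kind in which the queried symbols need not be uniformly distributed.

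Inequality~\eqref{eq:sharp} also applies when there is no locality constraint. With $m=1$ and $n=\ell$, it shows that every valid scalar code satisfies $\chi_f \leq (q^\ell-1)/(q-1)$. This is a singly exponential counterpart, for the fractional chromatic number, of the bound $2^{q^\ell}$ on the chromatic number in~\cite{LaS,ChH}. By Theorem~\ref{thm:tradeoff}(iii), it is attained when $q=2$.

\subsection*{Conclusion}

We extended the fractional coloring converse of~\cite{NKL} from unit locality to every locality. For a fixed finite field, locality and message length, we found the optimal exponent for linear index codes in all cases, and for arbitrary index codes when $d_q(rm,m)=D_q(rm,m)$. When these distances differ, we have only placed the exponent of non-linear codes between them, and our constructions do not cover alphabets whose size is not a prime power. The constants in Theorems~\ref{thm:design} and~\ref{thm:tradeoff} depend on $m$, so we have not determined the extremal rate when the message length grows with $\chi_f$.

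\appendices

\section{Proof of Lemma~\ref{lem:distances}} \label{app:distances}

Let $D=D_q(n,m)$, and let $\alpha$ be a Delsarte function that vanishes at the weights $1,\dots,D-1$. Suppose that any two vectors of a non-empty set $S \subseteq \Zb_q^n$ are at distance less than $D$. By Fourier inversion,
\begin{align*}
|S|=\sum_{\ub,\vb \in S}\alpha(\ub-\vb) &= q^{-n}\sum_{\zb}\hat{\alpha}(\zb)\Big|\sum_{\ub \in S}\zeta^{\ub\cdot\zb}\Big|^2 \\
&\geq q^{m-n}|S|^2,
\end{align*}
where we kept only the term $\zb=\p{0}$. Hence $|S| \leq q^{n-m}$. For~(i), let $S$ consist of the vectors supported on the first $D-1$ coordinates. For~(ii), if $D>2h$, then the ball of radius $h$ is an allowed choice of $S$, and it is too large.

For~(iii), relabel the symbols of an optimal linear code to obtain a set $\mathcal{C} \subseteq \Zb_q^n$ of size $q^m$ and distance $d_q(n,m)$. The function $\alpha(\ub)=q^{-m}|\mathcal{C} \cap (\mathcal{C}+\ub)|$ has $\alpha(\p{0})=1$ and $\hat{\alpha}(\zb)=q^{-m}|\sum_{\yb \in \mathcal{C}}\zeta^{\yb\cdot\zb}|^2$. It is thus a Delsarte function, and it vanishes when $0<\wt(\ub)<d_q(n,m)$.

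\section{Proof of Lemma~\ref{lem:packing}} \label{app:packing}

By Bertrand's postulate there is a prime $P$ with $n\lceil L^{1/d}\rceil \leq P \leq 2n\lceil L^{1/d}\rceil$. Choose $X \subseteq \Fb_P$ with $|X|=n$, put $\ell=nP$, and identify $[\ell]$ with $X\times\Fb_P$. There are $P^d \geq L$ polynomials of degree less than $d$ over $\Fb_P$. Take $L$ distinct ones $\phi_1,\dots,\phi_L$, and let $R_a=\{(y,\phi_a(y)) \,|\, y \in X\}$. Two of these polynomials agree at fewer than $d$ points, so $|R_a \cap R_{a'}|<d$ for $a \neq a'$.

\end{document}
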